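# A DIRECT PROOF OF CONVERGENCE OF SAMPLE AVERAGE APPROXIMATION FOR STOCHASTIC VARIATIONAL INEQUALITIES ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorems of Wang, Lin, Gao and Ali (2011) for the sample average approximation of a stochastic variational inequality through the regularized gap function. The assumptions are theirs: a compact convex feasible set, a continuous random mapping with an integrable bound, and independent, identically distributed samples. The optimal values and optimal solutions are treated with no uniform law of large numbers, epi-convergence or projection estimate. The values are identically zero, and a point that violates the variational inequality has a neighborhood that almost surely contains no sampled solution once the sample is large. The one probabilistic lemma involved also yields the uniform convergence of the gap functions in a few lines.

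**Key words** Consistency, regularized gap function, sample average approximation, stochastic variational inequality, strong law of large numbers.

## 1 Introduction

Many equilibrium models take the form of variational inequalities [1]. When their data are random, the defining mapping is often an expectation $f(x)=\mathrm E[F(x,\omega)]$, with $F:\Re^n\times\Omega\to\Re^n$. Given a closed convex set $S\subset\Re^n$, one then seeks $x^*\in S$ with

$$(x^*-y)^{\mathrm T}f(x^*)\le 0,\qquad \forall y\in S. \tag{1}$$

Fix $\alpha>0$ and a symmetric positive definite matrix $G$, and write $\|z\|_G^2=z^{\mathrm T}Gz$. Fukushima's regularized gap function [2] is

$$g(x)=\max_{y\in S}\Big\{(x-y)^{\mathrm T}f(x)-\frac{\alpha}{2}\|x-y\|_G^2\Big\}. \tag{2}$$

Jiang and Xu [3] approached (1) by minimizing $g$ over $S$. Wang, Lin, Gao and Ali [4] studied the sample average approximation (SAA) of this minimization problem. Their main result [4, Theorems 4–6] concerns compact $S$ and continuous, integrably bounded $F$. It says that, with probability 1, the optimal values converge, all cluster points of the optimal solutions are optimal, and under uniform monotonicity the solutions converge to the unique solution of (1). Their proof quotes a uniform law of large numbers, transfers it to the gap functions by projection estimates, and proceeds through epi-convergence.

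Sampling methods for variational inequalities and generalized equations were studied earlier by King and Rockafellar [5], Gürkan, Özge and Robinson [6], and Xu [7]. The shortest consistency proof that we know in this literature has two stages. One first proves a uniform law of large numbers [8, Theorem 7.48], and then shows that solution sets are stable under uniform perturbations [8, Section 5.2.1]. See Cherukuri [9] for a more recent instance. For stochastic programs, an epigraphical law of large numbers can replace the uniform one [10].

Our proof of the main result omits both stages, since it never shows that a sequence of functions converges. The assertion about optimal values needs no probability at all. For the solutions, it is enough that one strict inequality survives sampling near one point. In the uniformly monotone case, it is enough to apply the ordinary strong law to two averages. Apart from elementary topology, the outside results we use are Kolmogorov's strong law, dominated convergence, and the deterministic existence theorem quoted in Section 2. Remark 1 shows that even this last theorem is dispensable for the convergence of values and solution sets.

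The individual devices are classical, and the contribution is the shorter argument made from them. Lemma 1 combines Fukushima's characterization [2] with the Hartman–Stampacchia theorem [11]. Lemma 2 is the local step in Wald's proof of the consistency of maximum likelihood [12], a step that also underlies the usual proofs of uniform laws. Inequality (5) is a familiar kind of sensitivity estimate for strongly monotone problems (compare Dafermos [13]). Milz [14, Lemma 6] proved its counterpart for the SAA of strongly convex programs with a nonrandom modulus.

Section 2 identifies the minimizers of a regularized gap function. Section 3 proves the main result of [4] as Theorems 1–3, and then recovers the two intermediate results [4, Theorems 2 and 3] as Theorem 4. Section 4 concludes.

## 2 Minimizers of the Regularized Gap Function

Let $S$ be nonempty, compact and convex, and let $p:S\to\Re^n$ be continuous. The Hartman–Stampacchia theorem ([11]; see [1, Corollary 2.2.5]) states that some $x\in S$ satisfies

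$$(x-y)^{\mathrm T}p(x)\le 0,\qquad \forall y\in S. \tag{3}$$

Let $g_p$ be the function (2) with $p$ in place of $f$.

**Lemma 1** *For such $S$ and $p$, the minimum of $g_p$ over $S$ is $0$, and the minimizers are exactly the solutions of* (3).

*Proof* The choice $y=x$ gives $g_p(x)\ge0$ on $S$. If $x$ solves (3), every term under the maximum is nonpositive, so $g_p(x)=0$. Since a solution exists, the minimum is $0$. Conversely, let $g_p(x)=0$ and $y\in S$. Testing the maximum at $x+t(y-x)\in S$, $0<t\le1$, gives

$$(x-y)^{\mathrm T}p(x)\le\frac{\alpha t}{2}\|x-y\|_G^2 .$$

Letting $t\downarrow0$ yields (3). ∎

## 3 The SAA Problems and Their Convergence

Let $\omega^1,\omega^2,\dots$ be independent copies of $\omega$, and put

$$f_N(x)=\frac1N\sum_{j=1}^N F(x,\omega^j),\qquad g_N=g_{f_N}.$$

The SAA problem is to minimize $g_N$ over $S$. Write $X_N$ for its set of optimal solutions, and $X^*$ for the set of minimizers of $g$ over $S$. Each $F(x,\cdot)$ is understood to be measurable. We work under the assumptions of [4]:

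A1) The convex set $S$ is nonempty and compact.

A2) For every $\omega\in\Omega$, the mapping $F(\cdot,\omega)$ is continuous.

A3) For some integrable $\phi$, one has $\sup_{x\in S}\|F(x,\omega)\|\le\phi(\omega)$ for almost every $\omega$.

Let $D$ be the diameter of $S$. We begin with the optimal values.

**Theorem 1** *Under* A1)–A3), *for every $N$ and every sample,*

$$\min_{x\in S}g_N(x)=\min_{x\in S}g(x)=0 .$$

*Moreover, $X^*$ and $X_N$ are the solution sets of* (3) *for $p=f$ and $p=f_N$, respectively.*

*Proof* The mapping $f_N$ is continuous by A2), and $f$ is finite and continuous on $S$ by dominated convergence. Apply Lemma 1 to each. ∎

The next lemma says that a positive expectation at one point makes the sample averages positive nearby.

**Lemma 2** *Let $Z\subset\Re^m$. Let $h:Z\times\Omega\to\Re$ be continuous in its first argument and measurable in its second, with $\sup_{u\in Z}|h(u,\omega)|$ bounded almost everywhere by an integrable function. Suppose that $\mathrm E[h(z,\omega)]>0$ at a point $z\in Z$. Then $z$ has a nonrandom open neighborhood $U$ in $Z$ such that, with probability* 1,

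$$\inf_{u\in U}\frac1N\sum_{j=1}^N h(u,\omega^j)>0\quad\text{for all large }N.$$

*Proof* Put $U_k=\{u\in Z:\|u-z\|<1/k\}$ and $m_k(\omega)=\inf_{u\in U_k}h(u,\omega)$. By continuity, the infimum may be taken over a countable dense subset of $U_k$, so $m_k$ is measurable. Continuity also gives $m_k(\omega)\to h(z,\omega)$. By dominated convergence, $\mathrm E[m_k]>0$ for some $k$. For $U=U_k$, the strong law gives, with probability 1,

$$\inf_{u\in U}\frac1N\sum_{j=1}^N h(u,\omega^j)\ \ge\ \frac1N\sum_{j=1}^N m_k(\omega^j)\ \longrightarrow\ \mathrm E[m_k]>0. \qquad ∎$$

**Definition 1** The outer limit $\operatorname{ls}X_N$ consists of the limits of all convergent sequences $x_k\in X_{N_k}$ with $N_1<N_2<\cdots$.

We now turn to the optimal solutions.

**Theorem 2** *Under* A1)–A3), $\operatorname{ls}X_N\subseteq X^*$ *with probability* 1.

*Proof* Let $x\in S\setminus X^*$. By Theorem 1, $(x-y)^{\mathrm T}f(x)>0$ for some $y\in S$. Apply Lemma 2 on $Z=S$ to $h(u,\omega)=(u-y)^{\mathrm T}F(u,\omega)$, which is dominated by $D\phi$. We obtain an open neighborhood $U_x$ of $x$ in $S$ such that, with probability 1, for all large $N$,

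$$(u-y)^{\mathrm T}f_N(u)>0,\qquad\forall u\in U_x .$$

By Theorem 1, this inequality forces $U_x\cap X_N=\emptyset$. Hence, with probability 1, $U_x$ contains no point of $\operatorname{ls}X_N$. Since $S$ has a countable base, countably many of the sets $U_x$ cover $S\setminus X^*$. As $\operatorname{ls}X_N\subseteq S$, the conclusion holds outside the union of the corresponding null sets. ∎

The uniformly monotone case needs neither Lemma 2 nor Theorem 2, and it comes with an error bound.

**Theorem 3** *Assume* A1)–A3). *Let $C\ge0$ be integrable with $\mathrm E[C]>0$, and suppose that for almost every $\omega$,*

$$(x-y)^{\mathrm T}\big(F(x,\omega)-F(y,\omega)\big)\ge C(\omega)\|x-y\|^2,\qquad\forall x,y\in S. \tag{4}$$

*Then* (1) *has a unique solution $x^*$. Put $C_N=\frac1N\sum_{j=1}^NC(\omega^j)$. With probability* 1, *every choice of $x_N\in X_N$ satisfies*

$$C_N\|x_N-x^*\|\le\|f_N(x^*)-f(x^*)\|\quad\text{for all }N, \tag{5}$$

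*and $x_N\to x^*$.*

*Proof* By Theorem 1, $X^*$ and $X_N$ are nonempty. Fix any $x^*\in X^*$. The same theorem gives

$$(x_N-x^*)^{\mathrm T}f_N(x_N)\le0\le(x_N-x^*)^{\mathrm T}f(x^*).$$

With probability 1, (4) holds at every $\omega^j$. Averaging it, we get

$$C_N\|x_N-x^*\|^2\le(x_N-x^*)^{\mathrm T}\big(f_N(x_N)-f_N(x^*)\big)\le(x_N-x^*)^{\mathrm T}\big(f(x^*)-f_N(x^*)\big),$$

and the Cauchy–Schwarz inequality gives (5). By the strong law, $C_N\to\mathrm E[C]>0$ and $f_N(x^*)\to f(x^*)$ with probability 1, so $x_N\to x^*$. Any two solutions of (1) are therefore almost surely limits of the same sequence, so they coincide. ∎

Theorems 1, 2 and 3 contain Theorems 4, 5 and 6 of [4], respectively, so the main result is proved. The convergence of the objective functions has not been used, but it too follows from Lemma 2.

**Definition 2** The sequence $\{g_N\}$ epi-converges to $g$ on $S$ if, for each $x\in S$, every sequence $x_N\to x$ in $S$ satisfies $\liminf g_N(x_N)\ge g(x)$, and some such sequence satisfies $\limsup g_N(x_N)\le g(x)$.

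**Theorem 4** *Under* A1)–A3), *with probability* 1,

$$\delta_N:=\sup_{x\in S}|g_N(x)-g(x)|\to0,$$

*and $\{g_N\}$ epi-converges to $g$ on $S$.*

*Proof* Fix $\varepsilon>0$. On $Z=S\times S$, the two functions

$$h_\pm\big((x,y),\omega\big)=\varepsilon\pm(x-y)^{\mathrm T}\big(F(x,\omega)-f(x)\big)$$

are continuous, are dominated by $\varepsilon+D(\phi+\mathrm E[\phi])$, and have expectation $\varepsilon>0$ at every point. For each sign, finitely many of the neighborhoods from Lemma 2 cover the compact set $Z$. Hence, with probability 1, for all large $N$,

$$\big|(x-y)^{\mathrm T}\big(f_N(x)-f(x)\big)\big|<\varepsilon,\qquad\forall x,y\in S.$$

The left side is the absolute difference of the expressions maximized in $g_N(x)$ and $g(x)$, because the quadratic terms cancel. Thus $\delta_N\le\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\delta_N\to0$ with probability 1.

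The expression maximized in (2) is uniformly continuous on $S\times S$, so $g$ is continuous, and likewise $g_N$. On the event that $\delta_N\to0$, every sequence $x_N\to x$ in $S$ satisfies

$$|g_N(x_N)-g(x)|\le\delta_N+|g(x_N)-g(x)|\to0 .$$

This gives both conditions of Definition 2. ∎

**Remark 1** The proof of Theorem 4 does not use Section 2. Moreover,

$$\Big|\min_Sg_N-\min_Sg\Big|\le\delta_N,\qquad g(x)\le\min_Sg+2\delta_N\quad\text{for }x\in X_N .$$

Since $g$ is continuous, these inequalities give the almost sure convergence of the optimal values and the inclusion $\operatorname{ls}X_N\subseteq X^*$ without the Hartman–Stampacchia theorem.

**Remark 2** Any proof that passes through Theorem 4 must establish or quote a uniform law of large numbers, because Theorem 4 contains one. Let $Z$ be nonempty, compact and convex, and let $h\ge1$ be as in Lemma 2. Take $S=Z\times[0,1]$, $G=I$, $\alpha=1$ and $F((u,s),\omega)=(0,h(u,\omega))$. Then

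$$g_N(u,1)=\frac1N\sum_{j=1}^Nh(u,\omega^j)-\frac12,\qquad g(u,1)=\mathrm E[h(u,\omega)]-\frac12 ,$$

so Theorem 4 gives the uniform law for $h$ on $Z$. The proofs of Theorems 1–3 bypass this step.

## 4 Conclusions

We have proved all the convergence theorems of [4] under their original assumptions. The SAA minimizers solve the sampled variational inequality exactly. Their consistency therefore reduces to the persistence of one strict inequality, and under uniform monotonicity to the strong law for $C(\omega)$ and $F(x^*,\omega)$. Uniform convergence and epi-convergence of the gap functions follow from the same lemma on signs, but they are not needed to analyze the optimal values or solutions.
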